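# MINIMAL INFORMATION ALONG THE CENTRAL LIMIT THEOREM: A DIVISIBILITY LAW FOR SYMMETRIC PRIORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared error loss, the information in a minimally informative likelihood is the rate distortion function of the prior. We ask how it changes when independent parameters are pooled. Let m < n. We prove that the normalized sum of n copies of a parameter requires at least as much information as that of m copies, for every symmetric prior with finite variance, every dimension and every risk bound, if and only if m divides n. Entropy, in contrast, is monotone at every step.

We also consider mixing a parameter with normal noise in the proportions t and 1 − t. We find the best factor, uniform in the prior, the dimension and the Lagrange multiplier, by which this contracts the prior's information deficit relative to the normal. It is 1/⌊1/t⌋, whereas relative entropy contracts by the factor t. For t > 1/2 no uniform contraction occurs even in one dimension. It follows that the natural rate distortion version of the entropy power inequality fails for scalar, symmetric, log-concave priors.

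# Chapter 1. Introduction

## 1.1 The Pooling Problem

Yuan (1997) proposed choosing a likelihood by minimizing the Shannon mutual information between parameter and data, subject to a bound on the Bayes risk. The minimizer is called the minimally informative likelihood (MIL). For paired, blocked data he compared two ways of using it. One may find an MIL for each group and combine the results, or one may combine first and find a single MIL. He also suggested applying MILs to normalized summary statistics.

This raises a question about the optimization itself. When independent parameters are combined, and the scale is held fixed, does the minimal information go up?

There is good reason to expect so. Sums become more normal, and among priors with a given variance the normal requires the most information. Also, as the risk bound tends to zero the problem is governed by entropy, which increases along the central limit theorem. We find that at a positive risk bound the answer depends on arithmetic.

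## 1.2 Formulation of the Problem

Let Θ be a random vector in ℝ^d with prior w. All priors have finite second moment, and logarithms are natural. We call Θ *symmetric* if Θ and −Θ have the same law, and *standardized* if it has mean zero and identity covariance. The letters Z and G denote standard normal vectors independent of everything else, and γ is their law.

For l > 0 and λ > 0, put

$$R_\Theta(l)=\inf\{I(\Theta,X):E|X-\Theta|^2\le l\},\qquad J_\lambda(\Theta)=\inf\{I(\Theta,X)+\lambda E|X-\Theta|^2\},$$

where both infima are over all likelihoods for X given Θ. These are the two usual ways to index the MIL. For λ > 1/2, the range in which the MIL for Z is not constant, define the *information deficit*

$$\Delta_\lambda(\Theta)=J_\lambda(Z)-J_\lambda(\Theta)+\tfrac12\big(E|\Theta|^2-d\big). \tag{1.2.1}$$

For a standardized prior the last term vanishes, so Δ_λ is the saving relative to the normal prior. We will see that Δ_λ ≥ 0, and that it tends to the relative entropy D(w‖γ) as λ → ∞.

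With Θ₁, Θ₂, … independent copies of Θ, we study

$$S_n=\frac{\Theta_1+\cdots+\Theta_n}{\sqrt n},\qquad \Theta(t)=\sqrt t\,\Theta+\sqrt{1-t}\,Z,\quad 0<t<1 .$$

There are three main results.

1. The best constant in Δ_λ(Θ(t)) ≤ C Δ_λ(Θ), over all d, λ and Θ, is C = 1/⌊1/t⌋ (Theorem 3.4.1).
2. For m < n, the inequality R_{S_m} ≤ R_{S_n} holds for all symmetric priors in all dimensions if and only if m divides n. When m < n < 2m it fails already for d = 1 (Theorem 3.4.2).
3. There are two independent scalar parameters whose difference, at the sum of their risk bounds, requires less information than either parameter does alone (Theorem 4.1).

# Chapter 2. Information Theory and Other Background

## 2.1 The Rate Distortion Function

The function R_Θ is finite, convex and nonincreasing on (0, ∞). Thus

$$J_\lambda(\Theta)=\inf_{l>0}[R_\Theta(l)+\lambda l],\qquad R_\Theta(l)=\sup_{\lambda>0}[J_\lambda(\Theta)-\lambda l].$$

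In particular, R_U ≤ R_V everywhere if and only if J_λ(U) ≤ J_λ(V) for every λ. We also use the standard formula (Blahut, 1972; Csiszár, 1974)

$$J_\lambda(\Theta)=\inf_\mu\Big\{-E\log\int e^{-\lambda|x-\Theta|^2}\mu(dx)\Big\}, \tag{2.1.1}$$

where μ ranges over probability measures on ℝ^d.

**Proposition 2.1.1.** Let U₁, …, U_N be independent random vectors in ℝ^d, let O be an orthogonal N × N matrix, and put V_j = Σ_i O_{ji}U_i. Then

$$\sum_j J_\lambda(V_j)\ge\sum_i J_\lambda(U_i),\qquad\text{and, for }\lambda>\tfrac12,\qquad \sum_j\Delta_\lambda(V_j)\le\sum_i\Delta_\lambda(U_i).$$

**Proof:** Let U and V be the stacked vectors. Using a product measure in (2.1.1) gives Σ J_λ(V_j) ≥ J_λ(V). The loss is invariant under orthogonal maps, so J_λ(V) = J_λ(U). Independence gives I(U, X) ≥ Σ I(U_i, X_i) for any X = (X₁, …, X_N), so J_λ(U) ≥ Σ J_λ(U_i). The second inequality follows because O preserves the total second moment. □

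## 2.2 Comparison with the Normal Prior

For 0 ≤ s ≤ 1, let P_s f(y) = E f(sy + √(1−s²) G). For s < 1 this operator has the symmetric kernel

$$M_s(\theta,y)=(1-s^2)^{-d/2}\exp\Big\{\frac{2s\langle\theta,y\rangle-s^2|\theta|^2-s^2|y|^2}{2(1-s^2)}\Big\}$$

with respect to γ. For a probability measure ν we write P_sν(θ) = ∫M_s(θ, y) ν(dy), which is a probability density with respect to γ. Norms ‖·‖_q are taken in L^q(γ).

Recall that P_sP_{s′} = P_{ss′}, and that P_s multiplies a Hermite polynomial of degree j by s^j. Nelson's (1973) theorem states that ‖P_s f‖_q ≤ ‖f‖₂ whenever q ≥ 2 and s²(q − 1) ≤ 1.

From now on λ > 1/2 and ρ ∈ (0, 1) are related by ρ² = 1 − 1/(2λ).

**Proposition 2.2.1.** We have

$$\Delta_\lambda(\Theta)=\sup_\nu E\log P_\rho\nu(\Theta)\ \ge 0. \tag{2.2.1}$$

Also, Δ_λ(Θ) → D(w‖γ) as λ → ∞.

**Proof:** Substitute x = ρy in (2.1.1), and use

$$e^{-\lambda|\rho y-\theta|^2}=(1-\rho^2)^{d/2}e^{-|\theta|^2/2}M_\rho(\theta,y).$$

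This gives

$$J_\lambda(\Theta)=\tfrac12E|\Theta|^2-\tfrac d2\log(1-\rho^2)-\sup_\nu E\log P_\rho\nu(\Theta).$$

The supremum is nonnegative because P_ργ = 1. For Θ = Z it is zero by Jensen's inequality. This proves (2.2.1).

Since P_ρν is a density, the supremum is at most D(w‖γ). For bounded continuous f, take ν proportional to e^f γ and let ρ → 1. The limit inferior of Δ_λ(Θ) is then at least Ef(Θ) − log∫e^f dγ. The supremum of this over f is D(w‖γ). □

## 2.3 Relation to Earlier Work

The entropy power inequality of Shannon and Stam (1959), in the form given by Lieb (1978), implies that the relative entropy of Θ(t) from γ is at most tD(w‖γ). Artstein, Ball, Barthe and Naor (2004) proved that the entropy of S_n is nondecreasing in n; see also Madiman and Barron (2007). These are the limiting cases λ = ∞ of our questions.

At a positive risk bound, the classical comparisons are Shannon's upper and lower bounds. See Berger (1971), Binia, Zakai and Ziv (1974), and the survey of Gastpar and Sula (2024). They place R_Θ in an interval determined by the variance and the entropy, and so do not in general order R_{S_m} and R_{S_n}. We have not found that ordering, or the contraction constant, treated elsewhere. For the quadratic Wasserstein distance, a failure of monotonicity was found by Schachermayer, Schmock and Teichmann (2009).

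Several ideas used below have earlier sources.

- The rotation argument behind our positive results is folklore for entropy. Madiman, Nayar and Tkocz (2019) describe it and apply it with Hadamard matrices, following an inequality of Hao and Jog (2018).
- The recursive signed matrix in Theorem 3.1.1 is the usual anticommuting construction, which Huang (2019) used with equal weights.
- The reading of (2.1.1) as a mixture likelihood problem is well known; see Yang, Eckstein, Nutz and Mandt (2023).
- Periodic perturbations of the normal density were studied by Bobkov, Chistyakov and Götze (2023).
- The integer obstruction in Theorem 3.3.1 is of the kind found in the symmetric sextics of Choi, Lam and Reznick (1987) and in the knapsack problem of Grigoriev (2001).

The main new work is to show that the rotation bounds cannot be improved.

# Chapter 3. Main Results

## 3.1 When Pooling Increases the Minimal Information

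**Theorem 3.1.1.** (i) For every prior, every λ > 1/2 and every t ∈ (0, 1),

$$\Delta_\lambda(\Theta(t))\le \Delta_\lambda(\Theta)/\lfloor 1/t\rfloor .$$

(ii) If Θ is symmetric and a₁² + ⋯ + a_k² = 1, then R_{Σ a_iΘ_i}(l) ≥ R_Θ(l) for all l > 0.

**Proof:** (i) Put k = ⌊1/t⌋. Take an orthogonal matrix of order k + 1 whose first column is (√t, …, √t, √(1−kt)). Apply Proposition 2.1.1 to Θ and k independent standard normal vectors. The first k outputs have the law of Θ(t). The last output has nonnegative deficit, and the normal inputs have deficit zero.

(ii) Let O₁ = (a₁) and

$$O_{j+1}=\begin{pmatrix}O_j&a_{j+1}I\\-a_{j+1}I&O_j^{T}\end{pmatrix}.$$

By induction, O_jO_j^T = (a₁² + ⋯ + a_j²)I. Also, each row and column of O_j consists of one entry ±a_i for each i ≤ j, together with zeros. Apply Proposition 2.1.1 to O_k and independent copies of Θ. By symmetry every output has the law of Σ a_iΘ_i. Hence J_λ(Σ a_iΘ_i) ≥ J_λ(Θ) for every λ > 0. □

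## 3.2 Bounds on the Deficit

**Proposition 3.2.1.** Let U have a bounded density g_U with respect to γ, and put c_U = P_ρ g_U.

(i) Δ_λ(U) ≤ sup_y c_U(y) − 1.

(ii) Suppose ρ²d ≤ 1/16, and let ν have mean zero and ∫|y|² dν = d. Then

$$\Delta_\lambda(U)\ge\int(c_U-1)\,d\nu-2\|g_U\|_2\,\|P_{3\rho}\nu-1\|_2^2 .$$

**Proof:** Let F = P_ρν, so that EF(U) = ∫c_U dν. Part (i) follows from (2.2.1) and log F ≤ F − 1.

For (ii), use log F ≥ (F − 1) − (F − 1)²/F. By Hölder's inequality,

$$E\frac{(F(U)-1)^2}{F(U)}\le\|g_U\|_2\,\|F-1\|_8^2\,\|1/F\|_4 .$$

Since F − 1 = P_{1/3}(P_{3ρ}ν − 1), Nelson's theorem gives ‖F − 1‖₈ ≤ ‖P_{3ρ}ν − 1‖₂. By Jensen's inequality,

$$\log F(\theta)\ge\int\log M_\rho(\theta,y)\,\nu(dy)\ge-\rho^2(|\theta|^2+d).$$

Therefore ‖1/F‖₄⁴ ≤ e^{4ρ²d}(1 − 8ρ²)^{−d/2} ≤ e^{3/4}, and so ‖1/F‖₄ < 2. □

To treat sums and added noise together, fix positive integers m, N and a number τ > 0 with mτ < 1 and Nτ ≤ 1. Put

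$$W=\sqrt\tau\,(\Theta_1+\cdots+\Theta_N)+\sqrt{1-N\tau}\,Z. \tag{3.2.1}$$

**Proposition 3.2.2.** Consider a sequence of choices (d, ρ, ν, g). Assume that each (d, ρ, ν) is as in Proposition 3.2.1(ii), and that Θ has a bounded density g with ‖g‖₂ ≤ 2. Suppose

$$P_\rho g=1+\eta\Phi,$$

where 0 < η → 0 and Φ ≤ C for a fixed C > 0. Write Φ_m = [(1 + ηΦ)^m − 1]/(mη). Then

$$\Delta_\lambda(S_m)\le m\eta\,\sup_yP_{1/\sqrt m}\Phi_m(y), \tag{3.2.2}$$

$$\liminf\frac{\Delta_\lambda(W)}\eta\ge N\liminf\int P_{\sqrt\tau}\Phi\,d\nu-2^{N+1}\limsup\frac{\|P_{3\rho}\nu-1\|_2^2}{\eta}. \tag{3.2.3}$$

**Proof:** Let U = Σ a_iU_i, where Σ a_i² = 1 and the U_i are independent with bounded densities. Then

$$g_U(y)=E\Big[\prod_i g_{U_i}(G_i)\,\Big|\,\sum_i a_iG_i=y\Big].$$

Conditional expectation contracts L², so ‖g_U‖₂ ≤ Π‖g_{U_i}‖₂. In particular, ‖g_W‖₂ ≤ 2^N.

Next, c_U is the density of ρU + √(1−ρ²) G. This vector has the law of Σ a_i(ρU_i + √(1−ρ²) G_i), so the same formula gives

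$$c_U(y)=E\prod_i c_{U_i}(Y_i),\qquad Y_i=a_iy+G_i-a_i\sum_ja_jG_j. \tag{3.2.4}$$

Both sides are continuous, so this holds for every y. Each Y_i has the law of a_i y + √(1−a_i²) G.

For U = S_m, the arithmetic-geometric mean inequality in (3.2.4) gives c_{S_m} ≤ P_{1/√m}[(1 + ηΦ)^m]. Now (3.2.2) follows from Proposition 3.2.1(i).

For U = W we have c_Z = 1. If all b_i ≥ −1, then

$$\prod_i(1+b_i)\ge\Big(1+\sum_i b_i^+\Big)\Big(1-\sum_i b_i^-\Big).$$

Take b_i = ηΦ(Y_i), and use Σ b_i⁺ ≤ NCη and Φ⁻ ≤ C − Φ. We get

$$(c_W-1)/\eta\ge(N+N^2C\eta)\,P_{\sqrt\tau}\Phi-N^2C^2\eta .$$

Now (3.2.3) follows from Proposition 3.2.1(ii). □

We will use two elementary bounds on Φ_m. Uniformly, Φ_m ≤ (1 + o(1))Φ⁺. Also, Φ_m ≤ Φ/m wherever Φ ≤ 0.

## 3.3 Priors for Which the Bounds Are Sharp

**Theorem 3.3.1.** Let W be as in (3.2.1), let k = ⌊1/(mτ)⌋, and let 0 < κ < N/(mk). There are a dimension d, a value λ > 1/2, and a symmetric standardized prior with a smooth density such that

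$$\Delta_\lambda(W)>\kappa\,\Delta_\lambda(S_m).$$

The prior will be a mixture of two parts. One part rewards each coordinate of a rescaled data point that has size about √τ. The other penalizes data points whose squared norm exceeds one. For S_m, this leaves room for only k rewarded coordinates.

**Proof:** **Step 1: Constants.** Since (k + 1)τ > 1/m, we can choose ε ∈ (0, 1/4) with

$$(1-2\epsilon)^3(k+1)\tau\ge\frac1m+2\epsilon,\qquad N-\epsilon>\kappa m(1+\epsilon)(k+2\epsilon). \tag{3.3.1}$$

Let φ(z) = sin^{2L}(πz/(2√τ)). Choose the integer L ≥ 3 so large that φ(z) ≤ εz² for |z| ≤ (1 − ε)√τ. Then choose h ∈ (0, 1/4] so small that, with b = 9h²,

$$e^{2h^6}\le1+\epsilon,\qquad\frac{\epsilon^2}{1152h^2}\ge\frac{\pi^2}{2\tau},\qquad2^{N+1}\Big(\cosh b-1-\frac{b^2}2\Big)\le\epsilon h^6. \tag{3.3.2}$$

The last condition can be met because its left side is of order h⁸.

These constants stay fixed, and we let d → ∞ with

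$$\rho^2=h^2/d,\qquad\eta=h^6/d .$$

Every O or o term below is uniform in y, but may depend on the fixed constants. For y ∈ ℝ^d, write

$$x=y/\sqrt d,\qquad s=|x|^2,\qquad T=\sum_{a=1}^d\phi(x_a).$$

Let K(x) be the number of coordinates with |x_a| > (1 − ε)√τ. Then

$$0\le T\le K(x)+\epsilon s,\qquad T\le\min\{\pi^2s/(4\tau),\,d\}. \tag{3.3.3}$$

**Step 2: The coordinate part.** In one dimension, P_ρ maps cos(vθ) to e^{−(1−ρ²)v²/2} cos(vρy). Since φ is a cosine polynomial and ρy = hx, there is a cosine polynomial ψ₀, bounded uniformly in d, with P_ρψ₀(y) = φ(y/√d).

Since φ(z) = O(z^{2L}), for scalar G we have

$$E\psi_0(G)=E\phi(G/\sqrt d)=O(d^{-3}),$$

$$\rho^2E[\psi_0(G)(G^2-1)]=E[\phi(G/\sqrt d)(G^2-1)]=O(d^{-3}).$$

Note that E[(G² − 1) cos G] ≠ 0. So we can subtract from ψ₀ a combination of 1 and cos θ, with coefficients O(d⁻²), to get an even function ψ with Eψ(G) = E[G²ψ(G)] = 0.

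For large d, the function Π(θ) = Π_a(1 + 2ηψ(θ_a)) is the density, with respect to γ, of a symmetric standardized prior. It satisfies

$$\|\Pi\|_2^2=(1+4\eta^2\|\psi\|_2^2)^d\to1,\qquad P_\rho\Pi=\prod_a\big(1+2\eta\phi(x_a)\big)+O(d^{-2}).$$

Since 2ηT ≤ 2h⁶, the first condition in (3.3.2) gives

$$T-o(1)\le\frac{P_\rho\Pi-1}{2\eta}\le(1+\epsilon)T+o(1). \tag{3.3.4}$$

**Step 3: The radial part.** Put ω = d^{−1/2} and

$$\chi(\theta)=\tfrac14\,\mathrm{Re}\big[(1-i\omega)^{1+d/2}e^{i\omega|\theta|^2/2}\big]-\tfrac14 .$$

Then |χ| < 1. The identities

$$Ee^{i\omega|G|^2/2}=(1-i\omega)^{-d/2},\qquad E|G|^2e^{i\omega|G|^2/2}=d(1-i\omega)^{-1-d/2}$$

give Eχ(G) = E|G|²χ(G) = 0. Since χ is radial, 1 + χ is also the density of a symmetric standardized prior.

Let β = ω(1 − ρ²) and ζ = iωρ²/(1 − iβ). The characteristic function of the noncentral chi-squared law gives

$$4P_\rho\chi(y)+1=\mathrm{Re}\big[(1-i\omega)(1-\zeta)^{d/2}e^{\zeta ds/2}\big].$$

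Here ζ = O(d^{−3/2}), so (1 − ζ)^{d/2} = e^{−ζd/2}(1 + O(d⁻²)). Moreover,

$$\frac{\zeta d(s-1)}2=(i-\beta)u,\qquad\text{where}\quad u=\frac{h^2\omega(s-1)}{2(1+\beta^2)}\ge-1 .$$

Since ω − β = O(d^{−3/2}), we obtain

$$4P_\rho\chi=A(u)-1+O(d^{-3/2}),\qquad A(u)=e^{-\beta u}(\cos u+\beta\sin u). \tag{3.3.5}$$

We have A(0) = 1 and A′(u) = −(1 + β²)e^{−βu} sin u. For large d it follows that

$$1-A(u)\le u^2\quad(u\ge-1),\qquad1-A(u)\ge u^2/3\quad(|u|\le1).$$

For u ≥ 1 we have A(u) ≤ √(1+β²) e^{−βu} ≤ e^{−βu/2}, and so 1 − A(u) ≥ ¼ min{βu, 1}. In particular, A(u) ≤ 1 for all u ≥ −1.

Now suppose s ≥ 1 + ε. Then u ≥ h²ωεs/6, so both u² and βu are at least h⁴ε²s/(36d). Hence

$$\frac{1-A(u)}{8\eta}\ge\frac1{32}\min\Big\{\frac{\epsilon^2s}{36h^2},\frac d{h^6}\Big\}\ge2T\qquad(s\ge1+\epsilon), \tag{3.3.6}$$

by (3.3.2) and (3.3.3).

**Step 4: The prior.** Let g = ½(1 + χ) + ½Π. This gives a symmetric standardized prior with a smooth bounded density, and ‖g‖₂ ≤ 2 for large d. Write P_ρg = 1 + ηΦ. Combining (3.3.3)–(3.3.6), we have

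$$\Phi\le\begin{cases}(1+\epsilon)(K(x)+2\epsilon)+o(1),&s<1+\epsilon,\\ o(1),&s\ge1+\epsilon,\end{cases} \tag{3.3.7}$$

and everywhere

$$\Phi\ge T-\frac{(s-1)^2}{32h^2}-o(1). \tag{3.3.8}$$

Since K(x) ≤ s/((1 − ε)²τ), the bound (3.3.7) shows that Φ is bounded above uniformly in d.

**Step 5: The deficit of S_m.** The value P_{1/√m}Φ⁺(y) is the mean of Φ⁺ at the point √d (x₀ + ξ), where

$$x_0=y/\sqrt{md},\qquad\xi=\sqrt{(1-1/m)/d}\;G .$$

With probability tending to one, max_a|ξ_a| ≤ ε√τ and |ξ|² ≥ 1 − 1/m − ε. There are two cases.

Suppose first that |x₀|² < (k + 1)(1 − 2ε)²τ. Then at most k coordinates of x₀ have absolute value at least (1 − 2ε)√τ. So K(x₀ + ξ) ≤ k on the event just described.

Otherwise |x₀| is bounded away from zero. Since ⟨x₀, ξ⟩ has variance at most |x₀|²/d, we also have |⟨x₀, ξ⟩| ≤ ε|x₀|² with probability tending to one, uniformly in x₀. On these events (3.3.1) gives

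$$|x_0+\xi|^2\ge(1-2\epsilon)|x_0|^2+1-\frac1m-\epsilon\ge1+\epsilon .$$

In both cases, (3.3.7) bounds Φ⁺ by (1 + ε)(k + 2ε) + o(1) outside an event of uniformly small probability. Since Φ⁺ is uniformly bounded, (3.2.2) yields

$$\limsup\Delta_\lambda(S_m)/\eta\le m(1+\epsilon)(k+2\epsilon). \tag{3.3.9}$$

**Step 6: The deficit of W.** Let ν be uniform on the 2d points ±√d e_a, where e₁, …, e_d are the coordinate vectors.

At y = ±√d e_a, the operator P_{√τ} averages over x = ±√τ e_a + √((1−τ)/d) G. For this x we have Eφ(x_a) → φ(√τ) = 1 and E(|x|² − 1)² → 0. By (3.3.8),

$$\liminf\int P_{\sqrt\tau}\Phi\,d\nu\ge1 .$$

Next put v = 9ρ² = b/d. Then

$$\|P_{3\rho}\nu\|_2^2=\iint M_v\,d\nu\,d\nu=(1-v^2)^{-d/2}e^{-v^2d/(1-v^2)}\Big[1+\frac{\cosh(b/(1-v^2))-1}d\Big].$$

Expanding in 1/d gives

$$\|P_{3\rho}\nu-1\|_2^2=\frac{\cosh b-1-b^2/2}{d}+O(d^{-2}).$$

By (3.2.3) and (3.3.2), lim inf Δ_λ(W)/η ≥ N − ε. Together with (3.3.9) and (3.3.1), this proves the theorem for all large d. □

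When k = 1, one dimension is enough.

**Theorem 3.3.2.** Suppose mτ > 1/2 and 0 < κ < N/m. There are a value λ > 1/2 and a symmetric log-concave prior on ℝ such that Δ_λ(W) > κΔ_λ(S_m).

**Proof:** Put t = mτ ∈ (1/2, 1), and choose ε > 0 with N(1 − ε) > κm.

Let ν be the Gauss–Hermite quadrature measure for γ with r ≥ 2 nodes. We use the following classical facts (Szegő, 1975). The measure ν is symmetric, it is supported in [−2√r, 2√r], and it has the same moments as γ through degree 2r − 1. Also, ∫f dν ≤ ∫f dγ for integrable smooth f with f^{(2r)} ≥ 0.

**Step 1.** We show that for large r there is an even polynomial Q ≥ 0, of degree 4r − 2, with

$$\int Q\,d\gamma=1,\qquad\int P_{\sqrt t}Q\,d\nu\le\epsilon. \tag{3.3.10}$$

Let H(z) = ∫e^{zy − z²/2} ν(dy). The quadrature inequality gives H ≤ 1. For z ≥ z₀ = 2√r, we have e^{zy} ≤ e^{(z−z₀)z₀}e^{z₀y} on the support of ν. Hence

$$H(z)\le e^{-(z-z_0)^2/2}\qquad(z\ge z_0).$$

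Completing the square in the kernel gives

$$M_{\sqrt t}(\theta,y)\le(1-t)^{-1/2}e^{\sqrt t\,\theta y-t\theta^2/2}.$$

Since H ≤ 1, it follows that P_{√t}ν ≤ (1 − t)^{−1/2}.

Choose α with 1/t < α < 2. Put a = √(αr) and f(θ) = e^{aθ − a²}, so that ‖f‖₂ = 1. Let q be the orthogonal projection of f onto the polynomials of degree at most 2r − 1.

The squared coefficients of f in the orthonormal Hermite basis are the Poisson probabilities with mean αr. Since α < 2, we have ‖f − q‖₂ → 0 as r → ∞. Also,

$$\int P_{\sqrt t}(f^2)\,d\nu=H(2a\sqrt t)\le e^{-2r(\sqrt{\alpha t}-1)^2}\to0 .$$

Using q² ≤ 2f² + 2(f − q)² and the bound on P_{√t}ν, we get ∫P_{√t}(q²) dν → 0. So (3.3.10) holds, for large r, with

$$Q(\theta)=\frac{q(\theta)^2+q(-\theta)^2}{2\|q\|_2^2}.$$

Fix such an r.

**Step 2.** We construct the prior. Let Ψ be the polynomial with P_{1/√m}Ψ = 1 − Q. It is even, has degree 4r − 2 and a negative leading coefficient, and satisfies EΨ(G) = 0. For small ρ, put

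$$\Phi(y)=\Psi\Big(\frac{\sin\rho y}\rho\Big)-E\Psi\Big(\frac{\sin\rho G}\rho\Big),\qquad\eta=\rho^{4r-1}.$$

The subtracted constant tends to zero as ρ → 0, and Φ is bounded above uniformly in ρ.

The function Φ is a cosine polynomial in ρy, of fixed degree, with coefficients O(ρ^{2−4r}). Thus Φ = P_ρψ, where ψ is a cosine polynomial in θ of the same degree, with coefficients of the same order and Eψ(G) = 0.

Let g = 1 + ηψ. Then g − 1, g′ and g″ are all O(ρ) uniformly. For small ρ, therefore, gγ is a symmetric log-concave prior, and Proposition 3.2.2 applies.

**Step 3.** We show that lim sup Δ_λ(S_m)/η ≤ m as ρ → 0. By (3.2.2), it is enough to show that

$$\limsup E\Phi_m(z_\rho+\sigma G)\le1,\qquad\sigma=\sqrt{1-1/m},$$

for any choice of points z_ρ. By periodicity we may assume |ρz_ρ| ≤ π/2. Passing to a subsequence, we may also assume z_ρ → z ∈ [−∞, ∞].

If z is finite, then Φ_m(z_ρ + σG) → Ψ(z + σG) pointwise. The limit has mean 1 − Q(√m z) ≤ 1.

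If z is infinite, then

$$|\sin\rho(z_\rho+\sigma G)|/\rho\ge2|z_\rho|/\pi-|\sigma G|\to\infty,$$

so Φ_m(z_ρ + σG) → −∞ pointwise.

The functions Φ_m are uniformly bounded above, so Fatou's lemma gives the claim in both cases.

**Step 4.** We bound the deficit of W from below. By dominated convergence and (3.3.10),

$$\int P_{\sqrt\tau}\Phi\,d\nu\to\int P_{\sqrt\tau}\Psi\,d\nu=\int P_{\sqrt t}(1-Q)\,d\nu\ge1-\epsilon .$$

The Hermite coefficients of ν of degrees 1, …, 2r − 1 vanish. Hence, for ρ ≤ 1/6,

$$\|P_{3\rho}\nu-1\|_2^2\le(6\rho)^{4r}\|P_{1/2}\nu-1\|_2^2=o(\eta).$$

By (3.2.3), lim inf Δ_λ(W)/η ≥ N(1 − ε) > κm. With Step 3, this completes the proof. □

## 3.4 The Contraction Constant and the Divisibility Law

**Theorem 3.4.1.** For every t ∈ (0, 1),

$$\sup\frac{\Delta_\lambda(\Theta(t))}{\Delta_\lambda(\Theta)}=\frac1{\lfloor1/t\rfloor},$$

where the supremum is over all d, all λ > 1/2 and all priors with Δ_λ(Θ) > 0. Restricting to symmetric standardized priors does not change the supremum. For t > 1/2, neither does restricting to symmetric log-concave priors on ℝ.

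**Proof:** The upper bound is Theorem 3.1.1(i). For the lower bounds, take m = N = 1 and τ = t in Theorems 3.3.1 and 3.3.2. The priors obtained have Δ_λ(Θ) ≥ Δ_λ(Θ(t)) > 0. □

**Theorem 3.4.2.** Let 1 ≤ m < n.

(i) If m divides n, then R_{S_m}(l) ≤ R_{S_n}(l) for every symmetric prior, in every dimension, and for every l > 0.

(ii) Suppose m does not divide n, and let

$$1<\kappa<\frac{n/m}{\lfloor n/m\rfloor}.$$

There are a dimension d, a symmetric standardized prior and a value λ > 1/2 with Δ_λ(S_n) > κΔ_λ(S_m). For this prior, R_{S_n}(l) < R_{S_m}(l) for some l > 0.

(iii) If n < 2m, the two inequalities in (ii) can be obtained with a symmetric log-concave prior on ℝ, not required to be standardized.

**Proof:** For (i), S_n is the normalized sum of n/m independent copies of the symmetric vector S_m. Apply Theorem 3.1.1(ii).

For (ii) and (iii), take N = n and τ = 1/n in Theorems 3.3.1 and 3.3.2, so that W = S_n. The vectors S_m and S_n have equal second moments, so Δ_λ(S_n) > Δ_λ(S_m) means J_λ(S_n) < J_λ(S_m). Then for some l > 0,

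$$R_{S_n}(l)+\lambda l<J_\lambda(S_m)\le R_{S_m}(l)+\lambda l.\qquad\square$$

**Comment:** For a symmetric prior, two blocks always require at least as much information as one, and four at least as much as two. Three blocks can require less than two. For each n ≥ 2, some scalar prior violates monotonicity in the step from n to n + 1.

# Chapter 4. Application to Paired Data

Suppose two groups have independent scalar parameters U and V. If we model the groups separately, with Bayes risks l₁ and l₂ and centred errors, the difference of the two data points estimates U − V with Bayes risk l₁ + l₂. We may instead find the MIL for U − V directly at that risk. These correspond to the two approaches to paired data in Yuan (1997).

Write N(U) = e^{2h(U)}/(2πe) for the entropy power, where h is differential entropy. Shannon's lower bound is R_U(l) ≥ ½ log(N(U)/l). If it is attained for U at l₁ and for V at l₂, the entropy power inequality gives

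$$R_{U-V}(l_1+l_2)\ge\frac12\log\frac{N(U)+N(V)}{l_1+l_2}\ge\min\{R_U(l_1),R_V(l_2)\}.$$

The two ends of this chain make sense for any priors, so the inequality between them is a natural rate distortion version of the entropy power inequality. The corresponding version of Lieb's form is

$$J_\lambda\big(\sqrt t\,U+\sqrt{1-t}\,V\big)\ge tJ_\lambda(U)+(1-t)J_\lambda(V). \tag{4.1}$$

**Theorem 4.1.** (i) For t = 1/2, inequality (4.1) holds for all λ > 0, in any dimension, whenever U and V are independent and one of them is symmetric.

(ii) For every other t ∈ (0, 1), it fails for some λ and some independent, symmetric, log-concave scalar U and V.

(iii) There are independent, symmetric, log-concave scalar U and V, and l₁, l₂ > 0, such that

$$R_{U-V}(l_1+l_2)<\min\{R_U(l_1),R_V(l_2)\}.$$

**Proof:** (i) Apply Proposition 2.1.1 with outputs (U ± V)/√2. Up to sign, these have the same law.

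(ii) By exchanging U and V we may assume t > 1/2. Theorem 3.4.1 gives a symmetric log-concave scalar Θ with Δ_λ(Θ(t)) > tΔ_λ(Θ). By (1.2.1), this says

$$J_\lambda(\Theta(t))<tJ_\lambda(\Theta)+(1-t)J_\lambda(Z).$$

(iii) Keep Θ, t and λ from (ii). Put U = √t Θ and V = −√(1−t) Z, so that U − V = Θ(t). Choose l > 0 and R > R_{U−V}(l) with

$$R+\lambda l<tJ_\lambda(\Theta)+(1-t)J_\lambda(Z).$$

For a parameter Y, let B_Y be the infimum of the Bayes risks of likelihoods with information at most R. Then J_λ(Y) ≤ R + λB_Y, and by scaling

$$l<tB_\Theta+(1-t)B_Z=B_U+B_V .$$

Both B_U and B_V are positive, by Shannon's lower bound. So we can write l = l₁ + l₂ with 0 < l₁ < B_U and 0 < l₂ < B_V. Then R_U(l₁) ≥ R and R_V(l₂) ≥ R, while R > R_{U−V}(l). □

# Chapter 5. Discussion and Further Research

Orthogonal transformations give comparisons between MILs whenever a whole number of copies fits. Theorems 3.4.1 and 3.4.2 show that, uniformly over priors and dimensions, the fractional part cannot be recovered. The familiar entropy inequalities, which have no such restriction, emerge in the limit λ → ∞.

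Our examples have λ close to 1/2, and their deficits are small. Since J_λ is additive over independent coordinates, taking products makes the gaps as large as we like at the cost of dimension. We do not claim that the constant 1/⌊1/t⌋ is sharp for each fixed λ.

Three questions remain open.

1. Does Theorem 3.4.2(i) hold without symmetry? Theorem 3.1.1(i) needs no such assumption.
2. For scalar symmetric priors, is R_{S_m} ≤ R_{S_n} whenever n ≥ 2m? Our counterexamples in that range use high dimension.
3. When m does not divide n, is the ratio (n/m)/⌊n/m⌋ in Theorem 3.4.2(ii) the largest possible?
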